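\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\title{Within-Village Correlation and Moment-Based Estimation of Network Diffusion with Random Injection Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Moment-based estimation replaces an intractable likelihood by averages, which works as long as the averaged terms are not too strongly correlated. In the model of Banerjee et al.\ (2013), information spreads unobserved from a set of injection points (IPs) and only adoption is recorded. For a two-parameter version of this model, Stephan (2023) proposes two estimators that use one observation per agent: whether she adopts right after the first exchange in which the information could have reached her. Their consistency requires a bound on within-village correlation, which that paper obtains by sampling many villages of bounded size. For arbitrary IPs some restriction is needed. If one agent stands between the IPs and everybody else, a single failed transmission moves all outcomes.

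This paper asks what remains of the problem when the IPs are drawn at random. How large can within-village correlation then be on the worst network? And how many IPs do the two estimators need in a single village?

Let each of $N$ agents be an IP with probability $\alpha$, and let there be $H$ information exchanges. I show that the expected total covariance per agent is bounded on all networks, whatever their size or degrees, and I determine the worst case. It has the exact order
\[ \alpha^{-\lceil\log_2H\rceil}, \]
so that it gains one factor $1/\alpha$ each time the horizon doubles. With an unlimited horizon it is still finite, and equals $\alpha^{-(1/2+o(1))\log_2(1/\alpha)}$.

The same exponents govern the estimators. At the horizon $H=3$ of Stephan (2023), the number of random IPs needed for consistency on all sparse networks is $N^{2/3}$, up to logarithms. With an unlimited horizon it is $N\,2^{-(1+o(1))\sqrt{2\log_2N}}$. In particular, extending the horizon, which that paper recommends, can turn a consistent estimator into an inconsistent one.

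Two strands of research are related. The first provides limit theory for dependent samples. Hansen and Lee (2019) require each cluster to be a negligible part of the sample, Kojevnikov et al.\ (2021) restrict the growth of neighbourhoods relative to the decay of dependence, and He and Song (2018) treat diffusion over two periods on a large sparse network. The second exploits random seeding. Closest to the present work, Alimohammadi et al.\ (2023) use random initial infections to approximate an epidemic locally, on networks whose neighbourhoods of fixed radius are typically bounded. The covariance bound below needs no condition on the network. I know of no earlier bound of this kind, and of no earlier appearance of these exponents.

The proofs start from an observation of Thorup and Zwick (2005): only about $1/\alpha$ vertices are closer to a given vertex than the nearest member of a random sample. Correlation depends on the reverse count, namely how many agents rely on a given intermediary. In Euclidean space, reverse counts are controlled by the cone argument of Stone (1977). In graphs they can be large, and Thorup and Zwick (2001) enlarge the sample to keep them small. The main step here is to bound them for the sample as drawn, after setting aside intermediaries who are almost sure to be informed.

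Section 2 sets out the model. Section 3 determines the largest within-village correlation and Section 4 derives error bounds for the estimators. Section 5 compares time horizons and Section 6 concludes. All proofs are in the Appendix.

\section{The Model}

There are $N$ agents, and periods run from $1$ to $T=H+1$. The case $H=\infty$ is allowed. Assumptions 1 to 3 restate the model of Stephan (2023). Assumption 4 is added, and describes an organization that randomizes whom it approaches.
\\

\textbf{Assumption 1:} Network.\\
The agents are linked by a fixed, observed, simple undirected graph $G$. It may consist of one village or of several.
\\

\textbf{Assumption 2:} Information exchange.\\
The IPs are informed at time $0$. In each exchange $t=1,\dots,H$, every informed agent informs each of her neighbours independently with probability $q$. Nobody forgets.
\\

\textbf{Assumption 3:} Participation.\\
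An agent who is first informed at time $t$ participates in period $t+1$ with probability $p$, independently of everything else. Otherwise she never does. Participation is observed and transmissions are not.
\\

\textbf{Assumption 4:} Random injection points.\\
Each agent belongs to the observed set $S_0$ of IPs independently with probability $\alpha\in(0,1/2]$.
\\

The true parameter $\theta_0=(p_0,q_0)\in(0,1)^2$ is fixed. Throughout,
\[ K=\log_2(1/\alpha),\qquad L=\lceil\log_2H\rceil\quad\text{for finite }H. \]
The letters $c$ and $C$ denote positive constants. They may depend on $\theta_0$, on $H$ and on a bound for the average degree where one is assumed.

\section{Moment Conditions and Within-Village Correlation}

\subsection{Individual-specific Moment Conditions}

Let $d_i$ be the distance from agent $i$ to the nearest IP. The set $\cR$ of agents in reach consists of those with finite $d_i\le H$. For $i\in\cR$, let $X_i$ indicate that $i$ is informed at time $d_i$, her first opportunity, and let $y_i$ indicate that she participates in period $d_i+1$. Then $y_i=A_iX_i$, where the $A_i$ are Bernoulli($p$) variables independent of each other and of the diffusion. The reception probabilities and moment functions are
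\[ r_i(q)=P_q(X_i=1\mid S_0),\qquad g_i(p,q)=y_i-p\,r_i(q). \]
I use the exact $r_i$ for every agent in reach and leave aside how they are computed.

\subsection{The Largest Possible Correlation}

Let $\rho_{ij}=E[g_i(\theta_0)g_j(\theta_0)\mid S_0]$, and define
\[ \cC_H(\alpha)=\sup_G\ \frac{E\sum_{i,j\in\cR}\rho_{ij}}{E|\cR|}, \]
where the supremum runs over all finite networks. For uncorrelated moments the ratio is at most $1/4$. This is the case when $H=1$.

\begin{theorem}\label{t1}
$\cC_H(\alpha)$ is finite for every $\alpha$ and every $H\le\infty$. As $\alpha\to0$,
\begin{enumerate}
\item[(a)] $c\,\alpha^{-L}\le\cC_H(\alpha)\le C\alpha^{-L}$ for each finite $H\ge2$;
\item[(b)] $\log_2\cC_\infty(\alpha)=\frac12K^2+O(K\log K)$.
\end{enumerate}
\end{theorem}

Village graph 1 shows where the exponents come from. Agent $o$ creates correlation only if her own status is uncertain. She can therefore have only about $1/\alpha$ friends, since otherwise many of them would be IPs. Each of these friends can in turn have about $1/\alpha$ followers: an IP among the followers is four links away from the other groups and does not disturb their paths of length three. A third branching cannot follow at once, because the IPs it brings in would offer many paths that bypass $o$. In general, a branching at distance $t$ from the IP can be repeated only at distance $2t$. This gives part (a).

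\begin{figure}[ht]
\centering
\caption{Village Graph 1. Each fork stands for about $1/\alpha$ links.}
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=2}]
\node (s) at (0,0) {IP}; \node (o) at (2,0) {$o$}; \draw[dashed] (s)--(o);
\foreach \a in {-1,1}{
 \node (u) at (4,\a*.8) {}; \draw[dashed] (o)--(u);
 \foreach \b in {-1,1}{
  \node (v) at (6,\a*.8+\b*.4) {}; \node (w) at (8,\a*.8+\b*.4) {};
  \draw[dashed] (u)--(v)--(w);
  \foreach \c in {-1,1}{
   \node (z) at (10,\a*.8+\b*.4+\c*.2) {}; \draw[dashed] (w)--(z);}}}
\end{tikzpicture}
\end{figure}

For long horizons, the lines between two branchings must also be free of IPs. The branching at distance $2^j$ can then have only about $2^{K-j}$ arms. The product of these numbers over $j\le K$ is roughly $2^{K^2/2}$, which gives part (b).

\section{The Non-aggregated and the Two-moment Estimator}

\subsection{The Objective Functions}

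Let $\hat g_1$ be the average of $g_i$ over the IPs and $\hat g_2$ its average over the other agents in reach. The estimators $\hat\theta_{na}$ and $\hat\theta_{2m}$ of Stephan (2023) are minimizers over $[0,1]^2$ of
\[ \hat Q_{na}=\frac1{|\cR|}\sum_{i\in\cR}g_i^2\qquad\text{and}\qquad\hat Q_{2m}=\hat g_1^2+\hat g_2^2 . \]
Empty averages are set to zero.

\subsection{Consistency}

In a very dense village everybody is informed at the first opportunity and nothing is learned about $q$. I therefore consider \emph{sparse} sequences of networks: $N\to\infty$, no agent is isolated, and the average degree is bounded. Individual degrees are unrestricted, and $\alpha$ may depend on $N$.

\begin{theorem}\label{t2}
Let $H\ge2$ and $\alpha N\to\infty$. Put $\Gamma_N=(\alpha^{-1}\log^2N)^L$ if $H$ is finite. If $H=\infty$, put $\Gamma_N=2^{k^2/2+Ck}$ with $k=\log_2(\alpha^{-1}\log N)$ and $C$ large enough. Along every sparse sequence,
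\[ \|\hat\theta_{na}-\theta_0\|^2=O_P\Big(\frac{\Gamma_N\log N}{\alpha N}\Big),\qquad
\|\hat\theta_{2m}-\theta_0\|^2=O_P\Big(\frac{\Gamma_N+\alpha^{-2}}{\alpha N}\Big). \]
If $\alpha$ is fixed, then moreover $\hat\theta_{2m}-\theta_0=O_P(N^{-1/2})$.
\end{theorem}

With a fixed share of random IPs, one village is thus enough for both estimators at every horizon. Stephan (2023) omits agents at distance three to whom no shorthand formula applies. Theorem \ref{t2} covers this too, as its proof is unchanged when agents with $d_i\ge3$ are omitted by a rule that depends only on $G$ and $S_0$.

\section{Comparison of Time Horizons}

The bounds of Theorem \ref{t2} deteriorate as the horizon grows. The next theorem shows that the estimators do as well.

\begin{theorem}\label{t3}
Let $\alpha N\to\infty$. Consider $\hat\theta_{na}$ with $H\ge2$, or $\hat\theta_{2m}$ with $H\ge3$.
\begin{enumerate}
\item[(a)] Let $H$ be finite. If $\alpha^{L+1}N/(\log N)^{2L+1}\to\infty$, the estimator is consistent along every sparse sequence. If $\alpha^{L+1}N\to0$, it is inconsistent along some sequence of trees.
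\item[(b)] Let $H=\infty$ and fix $\varepsilon\in(0,1)$. If $K\le(1-\varepsilon)\sqrt{2\log_2N}$, the estimator is consistent along every sparse sequence. If $K\ge(1+\varepsilon)\sqrt{2\log_2N}$, it is inconsistent along some sparse sequence of connected networks.
\end{enumerate}
In the inconsistent cases, with probability at least $(1-q_0)/4-o(1)$, neither objective function has a stationary point in $(p_0/2,1)\times(q_0/2,1)$.
\end{theorem}

The table summarizes the results. Logarithmic factors are omitted in the last column for finite horizons, and its first entry refers to $\hat\theta_{na}$ only.

\begin{center}
\begin{tabular}{l|l|l}
periods $T$ & largest correlation & random IPs needed\\ \hline
$3$ & $\alpha^{-1}$ & $N^{1/2}$\\
$4,5$ & $\alpha^{-2}$ & $N^{2/3}$\\
$6,\dots,9$ & $\alpha^{-3}$ & $N^{3/4}$\\
$10,\dots,17$ & $\alpha^{-4}$ & $N^{4/5}$\\
unlimited & $\alpha^{-(1/2+o(1))\log_2(1/\alpha)}$ & $N\,2^{-(1+o(1))\sqrt{2\log_2N}}$
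\end{tabular}
\end{center}

For example, let $\alpha N=N^{0.6}$. The non-aggregated estimator with three periods is then consistent on all sparse networks. With four periods it is inconsistent on some trees, where the shorthand formulas are exact for every agent. The first three periods are still part of the sample, so the failure is caused entirely by the weight given to the additional moments.

\section{Conclusion}

Randomizing the injection points bounds within-village correlation on every network, and allows estimation from first opportunities in a single village with arbitrary hubs. The worst-case correlation grows by a factor $1/\alpha$ with each doubling of a fixed horizon, and the number of IPs that the two estimators require grows with it. Longer horizons should therefore be accompanied by more IPs or by different weights.

These are worst-case statements, and a given village may behave much better. The exact logarithmic factor in Theorem \ref{t3}(a) and the second-order term in Theorem \ref{t1}(b) are left open.

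\section{Appendix - Proofs of Theorems 1, 2 and 3}

\subsection{Notation and Three Lemmas}

Draw in advance the successive attempts of each agent to inform each neighbour. Call the directed link $(j,i)$ \emph{open} if the first attempt of $j$ on $i$ succeeds. Links are open with probability $q$, independently of each other and of $S_0$. A \emph{route} to $i$ is a shortest path from $S_0$ to $i$, that is, a path $v_0,\dots,v_{d_i}=i$ with $d_{v_t}=t$ for all $t$. By induction on $d_i$, we have $X_i=1$ exactly when some route to $i$ is open. Write $B(i,t)$ for the set of agents within distance $t$ of $i$. The set $B(i,-1)$ is empty and $B(i,\infty)$ is the component of $i$.

For a function $f$ of the links, let $\Delta_ef$ be its value with $e$ open minus its value with $e$ closed. The Efron--Stein inequality and Russo's formula (see Boucheron et al., 2013) state that
\begin{equation}\label{es}
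\Var f\le q(1-q)\sum_eE(\Delta_ef)^2,\qquad \frac{d}{dq}Ef=\sum_eE\Delta_ef .
\end{equation}

The following notions depend on a scale $x\ge1$. An agent $i\in\cR$ is \emph{remote} if $|B(i,d_i-1)|>x/\alpha$. In that case the smallest ball around $i$ with more than $x/\alpha$ agents contains no IP. Hence
\begin{equation}\label{remote}
P(i\text{ is remote})\le e^{-x}.
\end{equation}

For each agent $v$, fix a breadth-first search tree rooted at $v$, without reference to $S_0$. Cutting it at depth $t\ge1$ and deleting $v$ leaves disjoint subtrees, the \emph{branches} of $(v,t)$. A branch is \emph{small} if it has at most $x/\alpha$ agents. The pair $(v,t)$ is \emph{rich} if its small branches together have more than $x^2/\alpha$ agents. This is a property of $G$ alone.

Put $h=H$ if $H$ is finite and $h=1$ if $H=\infty$. An agent $v$ is \emph{rich} if $1\le d_v\le h$ and the pair $(v,d_v)$ is rich. The first lemma shows that rich agents are well supplied with information.

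\begin{lemma}\label{supply}
Let $(v,t)$ be rich with $t\le h$, and let $F$ be a fixed set of links. Call a small branch successful if it contains an IP whose tree path to $v$ has all its links outside $F$ open. Given the states of the links in $F$, the probability of fewer than two successful branches is at most $2e^{-q^hx/4}$.
\end{lemma}

\begin{proof}
Different branches succeed independently, and success does not involve $F$. By concavity, a branch with $n\le x/\alpha$ agents contains an IP with probability at least $1-e^{-\alpha n}\ge\alpha n/(2x)$. It then succeeds with probability at least $q^h$. The number $U$ of successes thus has mean at least $q^hx/2$, and $P(U\le1)\le2E2^{-U}\le2e^{-EU/2}$.
\end{proof}

The second lemma is deterministic. It bounds the number of agents who have $v$ among their $m$ nearest agents.

\begin{lemma}\label{reverse}
For every finite graph, vertex $v$ and real $m\ge2$, at most $\deg(v)\,m^{4+\frac12\log_2m}$ vertices $i\ne v$ in the component of $v$ satisfy $|B(i,\dist(i,v))|\le m$.
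\end{lemma}

\begin{proof}
Put $\mu=\log_2m$. Each such $i$ has depth $R<m$ in the search tree of $v$. Classify these vertices by their depth and by their ancestor at depth one. There are at most $m\deg(v)$ classes. Fix a nonempty class $I$ of depth $R$, and draw $i$ uniformly from $I$. Let $V_t$ be the ancestor of $i$ at depth $t$, and let $\phi_t$ be its entropy in bits. Then $0=\phi_1\le\phi_2\le\dots\le\phi_R=\log_2|I|$.

For $2\le t\le R$, let $f_t$ be the number of tree descendants of $V_{\lceil t/2\rceil}$ at depth $t$. Each of them is within distance $(R-\lceil t/2\rceil)+(t-\lceil t/2\rceil)\le R$ of $i$. Since $\phi_t-\phi_{\lceil t/2\rceil}$ is the conditional entropy of $V_t$ given $V_{\lceil t/2\rceil}$, we obtain
\begin{equation}\label{halve}
\sum_{t=2}^Rf_t\le m,\qquad \phi_t-\phi_{\lceil t/2\rceil}\le E\log_2f_t .
\end{equation}

Let $J=\lfloor\log_2R\rfloor$. For $0\le j\le J$, let $\bar\phi_j$ be the average of $\phi_t$ over the block of integers $2^{j-1}<t\le2^j$, so that $\bar\phi_0=0$. For $j\ge1$, the map $t\mapsto\lceil t/2\rceil$ carries the uniform distribution on block $j$ to that on block $j-1$. Averaging \eqref{halve} and using Jensen's inequality gives $\bar\phi_j-\bar\phi_{j-1}\le\log_2(m/2^{j-1})$. Therefore
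\[ \bar\phi_J\le J\mu-\tfrac12J(J-1)\le\tfrac12\big(\mu+\tfrac12\big)^2 . \]
At most two halvings take $R$ to a depth no larger than any in block $J$, and each lowers the entropy by at most $\mu$. So $\log_2|I|\le\frac12(\mu+\frac12)^2+2\mu\le\frac12\mu^2+3\mu$. Summing over the classes proves the lemma.
\end{proof}

For a non-IP $v\in\cR$, let $\cD_x(v)$ be the set of non-remote $i\in\cR$ that have a route through $v$ with no rich agent from $v$ to $i$ inclusive. Define
\[ \Gamma(x)=\begin{cases}(1+x^2/\alpha)^L&\text{if }H<\infty,\\[2pt]
1+(x/\alpha)^{6+\frac12\log_2(x/\alpha)}&\text{if }H=\infty.\end{cases} \]

\begin{lemma}\label{count}
For every network, every set of IPs and every non-IP $v\in\cR$, we have $|\cD_x(v)|\le\Gamma(x)$.
\end{lemma}

\begin{proof}
Let $i\in\cD_x(v)$, and let $v=v_a,\dots,v_{d_i}=i$ be the corresponding part of a route, where $a=d_v\ge1$.

Suppose that $H$ is finite, and let $a\le t<t'\le\min(2t,d_i)$. The agent $v_{t'}$ is at distance $t'-t\le t$ from $v_t$, so she lies in a branch of $(v_t,t)$. The top agent of this branch is within distance $(t'-t-1)+(d_i-t')=d_i-t-1$ of $i$, and within distance $t-1$ of the whole branch. The branch is thus contained in $B(i,d_i-2)$. It is small because $i$ is not remote.

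As $v_t$ is not rich, $v_{\min(2t,d_i)}$ therefore lies in a set of at most $1+x^2/\alpha$ agents determined by $v_t$, namely $v_t$ and her small branches. Starting from $v$, we reach $i$ in $L$ such steps, since $2^La\ge H$. This gives the bound.

Suppose that $H=\infty$. Since $\dist(i,v)\le d_i-1$, we have $|B(i,\dist(i,v))|\le x/\alpha$. If $a\ge2$, then $B(v,1)\subseteq B(i,d_i-1)$, so $\deg(v)\le x/\alpha$. If $a=1$, the branches of $(v,1)$ are the single neighbours of $v$, so $\deg(v)\le x^2/\alpha$ because $v$ is not rich. In both cases $\deg(v)\le(x/\alpha)^2$, and Lemma \ref{reverse} applies with $m=x/\alpha$.
\end{proof}

\subsection{Proof of Theorem 1}

Write $(p,q)=(p_0,q_0)$ and $Z=\sum_{i\in\cR}X_i$. Conditioning on the diffusion gives
\[ \sum_{i,j\in\cR}\rho_{ij}=p(1-p)\sum_{i\in\cR}r_i+p^2\Var(Z\mid S_0). \]
The first term lies between $0$ and $|\cR|$, so it suffices to study $E\Var(Z\mid S_0)$.

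\begin{proof}[Upper bounds]
For a link $e$, let $\cP(e)$ be the set of $i\in\cR$ such that $X_i=1$ and every open route to $i$ uses $e$. Its size is $\Delta_eZ$ if $e$ is open and zero otherwise. By \eqref{es},
\begin{equation}\label{piv}
E\Var(Z\mid S_0)\le E\sum_e|\cP(e)|^2 .
\end{equation}
Let $\mathcal E_i(x)$ be the event that $i\in\cR$ and that, at scale $x$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $i$ is remote;
\item[(ii)] $i\in\cP(e)$ for some link $e$, and some open route to $i$ has a rich agent at or after the receiving end of $e$.
\end{enumerate}
Put $\nu(x)=H^2$ if $H$ is finite and $\nu(x)=x/\alpha$ otherwise. A non-remote $i\in\cR$ has $d_i\le\nu(x)$, since $d_i\le|B(i,d_i-1)|$. I claim that
\begin{equation}\label{tail}
P(\mathcal E_i(x))\le6\,\nu(x)\,e^{-q^hx/4}\,P(i\in\cR).
\end{equation}

Fix $R$ and $t\le\min(R,h)$, and consider the event that (ii) holds with $d_i=R$ and with the rich agent at distance $t$ from $S_0$. Reveal only the set $F$ of links with both ends in $B(i,R-t)$. In a fixed ordering of the agents, let $v^*$ be the first one such that $(v^*,t)$ is rich and an open path of length $R-t$ leads from $v^*$ to $i$. This choice depends only on the states in $F$, and $v^*$ exists on the event considered.

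Suppose that $d_i=R$ and that a branch of $(v^*,t)$ is successful. The tree path from its IP to $v^*$, followed by the open path to $i$, has length at most $R$. It is therefore a route, and reaches $v^*$ after exactly $t$ links. These $t$ links start more than $R-t$ steps away from $i$. They lie outside $F$ and hence are open.

Two successful branches would thus give two open routes to $i$ that share none of their first $t$ links. A link has the same position on every route that uses it, and the link $e$ in (ii) has position at most $t$. This contradicts $i\in\cP(e)$. By Lemma \ref{supply}, the event considered has probability at most $2e^{-q^hx/4}$.

If $i$ is not remote, at most $\nu(x)$ pairs $(R,t)$ can occur. Together with \eqref{remote}, this gives $P(\mathcal E_i(x))\le3\nu(x)e^{-q^hx/4}$. Next, an agent $v$ on a route to $i$ has $B(v,d_v)\subseteq B(i,d_i)$. So $\mathcal E_i(x)$ is impossible unless $|B(i,H)|>1/\alpha$, and in that case $P(i\in\cR)\ge1-e^{-1}>1/2$. This proves \eqref{tail}.

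Let $x_i$ be the least positive integer such that $\mathcal E_i(x)$ fails for all integers $x\ge x_i$. It is finite, because nobody is rich or remote when $x\ge N$. If $i,j\in\cP(e)$ with $e=(u,v)$ and $x_j\le x_i$, then $j\in\cD_{x_i}(v)$. Lemma \ref{count} gives $|\cP(e)|^2\le2\sum_{i\in\cP(e)}\Gamma(x_i)$. Each $i$ belongs to at most $d_i\le\nu(x_i)$ sets $\cP(e)$, and $x_i=x+1$ implies $\mathcal E_i(x)$ for $x\ge1$. Hence \eqref{piv} and \eqref{tail} yield
\[ \frac{E\Var(Z\mid S_0)}{E|\cR|}\le\frac{2E\sum_{i\in\cR}\nu(x_i)\Gamma(x_i)}{E|\cR|}
\le C\sum_{x=1}^\infty\nu(x)^2\,\Gamma(x)\,e^{-q^hx/4}. \]
For finite $H$ this is at most $C\alpha^{-L}$. For $H=\infty$,
\[ \nu(x)^2\Gamma(x)\le2^{1+8K+K^2/2}\;x^{K}\;x^{8+\frac12\log_2x},\qquad x^Ke^{-q^hx/8}\le(CK)^K . \]
The series therefore converges, and its sum is at most $2^{K^2/2+O(K\log K)}$.
\end{proof}

\noindent\textbf{The test villages.} The lower bounds and Theorem \ref{t3} use one construction. Take integers $J\ge0$, $w\ge1$ and $b_0,\dots,b_J\ge1$, and put $R=2^J+1$. Build a tree with levels $1,\dots,R$ and root $o$ on level $1$. A vertex on level $2^j$ has $b_j$ children, and every other vertex on a level less than $R$ has one. Replace each vertex except $o$ by $w$ copies, and link all copies of adjacent vertices. The resulting $M$ agents form the \emph{core}. Attach $\lceil1/\alpha\rceil$ further agents, the \emph{antennas}, to $o$ alone. Finally attach a path, the possibly empty \emph{tail}, to one agent on level $R$.

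Call a core agent $i$ on level $t$ \emph{clean} if no core or tail agent in $B(i,t)$ is an IP. Distances in the core are at least those in the underlying tree. A core agent on level $u$ can therefore lie in $B(i,t)$ only if she descends from the ancestor of $i$ on level $\lceil u/2\rceil$. For $2^j<u\le2^{j+1}$, the only branching level among $\lceil u/2\rceil,\dots,u-1$ is $2^j$, so there are at most $wb_j$ such agents. Counting also $o$ and at most $R$ tail agents,
\begin{equation}\label{clean}
P(i\text{ is not clean})\le\eta:=\alpha\Big(1+R+w\sum_{j=0}^J2^jb_j\Big).
\end{equation}

Let $\mathcal A$ be the event that exactly one antenna, $s$, is an IP. It is independent of which agents are clean, and $P(\mathcal A)\ge(1-\alpha)^{1/\alpha}\ge1/4$. On $\mathcal A$, the routes to a clean agent are exactly the paths that descend to her from $s$. They all begin with $(s,o)$. Given that this link is open, she is informed at her first opportunity with probability at least
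\[ \sigma(q)=\max\big\{q^{R-1},\ q\,(1-R(1-q)^w)\big\}. \]
For the second bound, move at each step to any of the $w$ copies of the next ancestor that is reached by an open link, and require the last link to be open.

Two families of parameters are needed.
\begin{itemize}
\item For finite $H\ge2$, take $J=L-1$, $w=1$ and all $b_j=b$. The network is a tree, $R\le H$, $\eta\le C\alpha b$ and $b^L\le M\le Hb^L$.
\item For $H=\infty$ and small $\alpha$, take $J=\lfloor K-4\log_2K\rfloor$, $w=\lceil2K/q_0\rceil$, and powers of two $b_j\le2^{J-j}$. Then $\alpha R\le2K^{-4}$ and $\eta=O(K^{-2})$. Moreover $(1-q)^w\le\alpha$ for all $q\ge q_0/2$.
\end{itemize}
In both families, $\sigma(q)\ge c$ for all $q\ge q_0/2$.

\begin{proof}[Lower bounds]
Use no tail. For finite $H$, take $b=\lfloor c/\alpha\rfloor$ with $c$ so small that $\eta\le1/2$. Then $M\ge c\alpha^{-L}$. For $H=\infty$, take $b_j=2^{J-j}$. Then $\log_2M\ge J(J+1)/2=K^2/2-O(K\log K)$. In both cases $M\ge c/\alpha$, so $E|\cR|\le N\le CM$.

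Let $M'$ be the number of clean agents. By \eqref{clean}, $EM'\ge M/2$. On $\mathcal A$, opening $(s,o)$ raises the conditional mean of $Z$ by at least $\sigma(q)M'$. Thus $\Var(Z\mid S_0)\ge q(1-q)\sigma(q)^2M'^2$ on $\mathcal A$. Taking expectations gives $E\Var(Z\mid S_0)\ge cM^2$, and hence $\cC_H(\alpha)\ge cM$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Let $D$ bound the average degree. Use the scale $x=16q_0^{-h}\log N$ and put $\Gamma=\Gamma(x)$, so that $\Gamma=O(\Gamma_N)$.

\emph{Step 1: typical sets of IPs.} With probability tending to one, $S_0$ has the following properties.
\begin{enumerate}
\item[(a)] No agent is remote.
\item[(b)] Given $S_0$, the probability that some rich agent $v$ has $X_v=0$ is at most $N^{-2}$.
\item[(c)] There are at least $\alpha N/32$ IPs, and at least $\alpha N/32$ non-IPs with $d_i\le2$ and $r_i(q_0)(1-r_i(q_0))\ge c$.
\end{enumerate}
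Property (a) follows from \eqref{remote}. For (b), use Lemma \ref{supply} with $F$ empty. If $d_v=t$, a successful branch of $(v,t)$ provides an open route to $v$. The event in (b) thus has unconditional probability at most $2hN^{-3}$, and Markov's inequality applies.

For (c), call an agent \emph{low} if her degree is at most $2D$. At least $N/2$ agents are low. Take a maximal family of disjoint pairs $(i,j)$ with $i$ low and $1\le\dist(i,j)\le2$, and let $n$ be its size. By maximality, each unpaired low agent has a paired neighbour, and no two unpaired low agents share a neighbour. So there are at most $4n$ low agents, and $n\ge N/8$. Independently across pairs, $j$ is an IP and $i$ is not with probability at least $\alpha/2$. In that case $q_0^2\le r_i(q_0)\le1-(1-q_0)^{2D}$. Since $\alpha N\to\infty$, (c) follows.

From now on, condition on such a set $S_0$.

\emph{Step 2: concentration.} Define $\tilde X_i=1$ if $i$ is an IP or is rich. For other $i\in\cR$, let $\tilde X_i$ indicate that there is an open link $(j,i)$ with $d_j=d_i-1$ and $\tilde X_j=1$. Put $\tilde y_i=A_i\tilde X_i$. By (b), $\tilde X=X$ with probability at least $1-N^{-2}$, and so $|E\tilde X_i-r_i(q_0)|\le N^{-2}$.

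Let $\xi_v$ consist of $A_v$ and the states of the links into $v$. These blocks are independent. If $v$ is an IP or is rich, then $\xi_v$ enters only $\tilde y_v$. Otherwise, by (a), it enters only the $\tilde X_i$ and $\tilde y_i$ with $i\in\cD_x(v)$. By Lemma \ref{count}, each block affects at most $\Gamma$ agents.

The inequality of Finner (1992) states the following. If $f_i\ge0$ are functions of independent variables, each variable entering at most $\Gamma$ of them, then $E\prod_if_i\le\prod_i(Ef_i^\Gamma)^{1/\Gamma}$. Apply it to exponentials. With Hoeffding's lemma, this gives $E\exp\langle a,\tilde y-E\tilde y\rangle\le\exp(\Gamma\|a\|^2/8)$ for every fixed vector $a$. Hence
\begin{equation}\label{subg}
P\big(\langle a,\tilde y-E\tilde y\rangle>u\|a\|\big)\le e^{-2u^2/\Gamma}\qquad(u>0).
\end{equation}
Taking instead $f_i=\exp(\lambda(\tilde X_i-E\tilde X_i))$ and comparing terms of order $\lambda^2$ as $\lambda\to0$ gives
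\begin{equation}\label{var}
\Var\sum_i\tilde X_i\le\Gamma(W+1),\qquad W:=\sum_{i\in\cR}r_i(q_0)(1-r_i(q_0)).
\end{equation}
By (c), $W\ge c\alpha N$.

\emph{Step 3: identification.} Let $i$ be a non-IP. Since $\Delta_eX_i\in\{0,1\}$, \eqref{es} gives the classical bounds $r_i(1-r_i)\le r_i'\le N^2$. The log-odds of $r_i$ thus increase in $q$ at rate at least one. The logarithm of the logistic density is $1$-Lipschitz, and $1-e^{-s}\ge s/2$ on $[0,1]$. Therefore
\begin{equation}\label{signal}
|r_i(q)-r_i(q_0)|\ge\tfrac12\,r_i(q_0)(1-r_i(q_0))\,|q-q_0|\qquad\text{for all }q\in[0,1].
\end{equation}
Put $\delta_i(\theta)=p\,r_i(q)-p_0r_i(q_0)$. For IPs, $\delta_i=p-p_0$. For other agents, $p_0|r_i(q)-r_i(q_0)|\le|\delta_i|+|p-p_0|$. So (c) and \eqref{signal} imply
\begin{equation}\label{curv}
\|\delta(\theta)\|^2\ge c\,\alpha N\,\|\theta-\theta_0\|^2\qquad\text{for all }\theta\in[0,1]^2.
\end{equation}

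\emph{Step 4: the non-aggregated estimator.} Cover $[0,1]^2$ by a grid of mesh $N^{-4}$. As $r_i'\le N^2$, every $\theta$ has a grid point $\theta'$ with $\sum_i|\delta_i(\theta)-\delta_i(\theta')|\le1$. Apply \eqref{subg} with $u=3\sqrt{\Gamma\log N}$ to the $O(N^8)$ vectors $\delta(\theta')$. With probability tending to one,
\[ \langle g(\theta_0),\delta(\theta)\rangle\le u\|\delta(\theta)\|+u+2\qquad\text{for all }\theta . \]
The inequality $\hat Q_{na}(\hat\theta_{na})\le\hat Q_{na}(\theta_0)$ reads $\|\delta(\hat\theta_{na})\|^2\le2\langle g(\theta_0),\delta(\hat\theta_{na})\rangle$. Hence $\|\delta(\hat\theta_{na})\|^2\le Cu^2$, and \eqref{curv} gives the first bound of the theorem.

\emph{Step 5: the two-moment estimator.} The equation $\hat g_1=0$ is solved by the participation rate $\hat p$ of the IPs, and $\hat p-p_0=O_P((\alpha N)^{-1/2})$. With sums over the non-IPs in reach, put $\Psi(q)=\sum_i(y_i-\hat p\,r_i(q))$. Then
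\[ \Psi(q_0)=\sum_i(A_i-p_0)X_i+p_0\sum_i(X_i-r_i(q_0))+(p_0-\hat p)\sum_ir_i(q_0). \]
The three terms are $O_P(\sqrt N)$, $O_P(\sqrt{\Gamma W})$ by \eqref{var}, and $O_P(\sqrt{N/\alpha})$. When $\hat p>0$, the function $\Psi$ is continuous and strictly decreasing, and \eqref{signal} gives $|\Psi(q)-\Psi(q_0)|\ge\frac12\hat pW|q-q_0|$.

The parameter space is bounded, so by passing to subsequences we may assume that the claimed rate tends to zero. With probability tending to one, $\Psi$ then has a unique root $\hat q\in(0,1)$, and
\[ (\hat q-q_0)^2=O_P\Big(\frac\Gamma W+\frac N{\alpha W^2}\Big)=O_P\Big(\frac{\Gamma+\alpha^{-2}}{\alpha N}\Big). \]
The point $(\hat p,\hat q)$ is the only zero of $\hat Q_{2m}$, so it equals $\hat\theta_{2m}$.

If $\alpha$ is fixed, the proof of Theorem \ref{t1} bounds the second term of $\Psi(q_0)$ by $O_P(\sqrt N)$, which gives the last claim. Omitting agents can only lower the variance of that term, as the $X_i$ are nonnegatively correlated given $S_0$ by Harris' inequality.
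\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
Consistency follows from Theorem \ref{t2}. In (a), note that $\Gamma_N\ge\alpha^{-2}$ when $H\ge3$. In (b), we have $\alpha=N^{-o(1)}$ and $\Gamma_N\le N^{(1-\varepsilon)^2+o(1)}$.

For inconsistency, note that $\alpha\to0$ in both cases. I first choose test villages such that
\begin{equation}\label{tune}
\eta\to0,\qquad\alpha N=o(M),\qquad wM=o(N).
\end{equation}
In (a), the assumptions give $(\alpha N)^{1/L}\to\infty$ and $(\alpha N)^{1/L}=o(\min\{1/\alpha,N^{1/L}\})$. Any integer sequence $b$ of strictly intermediate order satisfies \eqref{tune}.

In (b), the choice $b_j=2^{J-j}$ gives $M\ge N$ for large $N$, while the choice $b_j=1$ gives $M\le wR=O(\alpha^{-1}K^{-3})=o(N/K^2)$. Halving one $b_j$ reduces $M$ by a factor of at most two. Some intermediate choice thus has $N/K^2\le M\le2N/K^2$, and it satisfies \eqref{tune}.

The core and the antennas have $o(N)$ agents. Let the tail bring the total to $N$. The core has at most $wM$ links, so the networks are connected and sparse. In (a) they are trees.

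Consider the event that $\mathcal A$ occurs, that $(s,o)$ is closed and that $o$ is clean. Its probability is at least $(1-q_0)(1-\eta)/4$. On this event, $X_i=0$ for every clean agent and for every antenna other than $s$. The expected number of core agents that are not clean is at most $\eta M$. A tail agent can have $X_i=1$ only if an open path leads to her along the tail, either from an IP in the tail or from the point of attachment. The expected number of such agents is at most $(2\alpha N+1)/(1-q_0)$.

By \eqref{tune} and Markov's inequality, the following therefore hold together with probability at least $(1-q_0)/4-o(1)$. First, $\sum_{i\in\cR}y_i=o(M)$. Second, at least $M/2$ agents are clean. These are non-IPs in reach, with $r_i(q)\ge q\sigma(q)\ge c$ for all $q\ge q_0/2$.

For large $N$, and simultaneously for all $(p,q)\in(p_0/2,1)\times(q_0/2,1)$, it follows that
\[ \frac{\partial\hat Q_{na}}{\partial p}\ge\frac2{|\cR|}\Big(p\sum_{i\in\cR}r_i(q)^2-\sum_{i\in\cR}y_i\Big)>0 . \]
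Likewise $\hat g_2<0$ on this set. Since $\partial\hat g_2/\partial q<0$ and $\hat g_1$ does not depend on $q$,
\[ \frac{\partial\hat Q_{2m}}{\partial q}=2\hat g_2\frac{\partial\hat g_2}{\partial q}>0 . \]
Neither objective function has a stationary point in this open neighbourhood of $\theta_0$, so neither estimator lies in it.
\end{proof}

\section{Bibliography}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alimohammadi, Y., C. Borgs, R. van der Hofstad, and A. Saberi (2023). Epidemic forecasting on networks: Bridging local samples with global outcomes. Working paper.
\item Banerjee, A., A. G. Chandrasekhar, E. Duflo, and M. O. Jackson (2013). The diffusion of microfinance. \emph{Science} 341, 1236498.
\item Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability} 20, 1893--1901.
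\item Hansen, B. E. and S. Lee (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.
\item He, X. and K. Song (2018). Measuring diffusion over a large network. arXiv:1812.04195.
\item Kojevnikov, D., V. Marmer, and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.
\item Stephan, L. S. S. (2023). Moment-based estimation of diffusion and adoption parameters in networks. arXiv:2309.01489.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.
\item Thorup, M. and U. Zwick (2001). Compact routing schemes. In \emph{Proceedings of SPAA 2001}, 1--10.
\item Thorup, M. and U. Zwick (2005). Approximate distance oracles. \emph{Journal of the ACM} 52, 1--24.
\end{list}

\end{document}
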